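# Multi-Class Domain Adaptation at the Cost of Two Classes: The Role of the Sum-to-Zero Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Deng, Tang, Zhang and Jia bound the target error of a $K$-class classifier by its source loss, an ideal joint loss, and the Multi-Class Scoring Disagreement (MCSD) divergence. This divergence ranges over $[0,K]$, while the error is at most one. We ask how much of the divergence the bound needs, and show that a fraction of order $1/K$ suffices for convex, class-symmetric scoring spaces with free biases. For linear spaces, the MCSD divergence is exactly $K$ times the classical binary divergence. There we prove that the target error exceeds the source loss by at most an absolute constant times the binary divergence, plus three times the ideal joint loss. It follows that affine $K$-class classifiers on $\mathbb R^p$ obey a uniform generalization bound of order $\sqrt{p/n}$, with no dependence on $K$ and no norm constraint. The cause is the combination of absolute margins with the sum-to-zero constraint. Without the constraint, a factor of order $K$ is necessary. With relative margins, the divergence can be arbitrarily small while the target error is one.

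## 1 Introduction

A classifier trained on one distribution is often used on another, for which no labels are available. For two classes, Ben-David *et al.* [2] bound the resulting error by a divergence that compares how often two hypotheses disagree on each domain. Applications have many classes, and later theories therefore use disagreements between multi-class hypotheses [1], [3], [4].

The MCSD theory of Zhang *et al.* [1] compares all $K$ scores of two hypotheses. Its loss is based on *absolute margins*: the correct score should be positive and every other score negative. It also requires the scores to sum to zero, in order to remove the freedom of adding a common function to all of them. The resulting divergence is a sum of $K$ terms. For a linear classification layer, the bound becomes vacuous once the binary divergence reaches $1/K$ (Proposition 1). Must two domains really be aligned $K$ times more accurately when there are $K$ classes?

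We show that they need not. If zero-sum scores have the correct signs, then their sum over *any* nonempty proper subset of the classes is positive exactly when that subset contains the label. A scoring function with small loss thus solves every two-class coarsening of its problem at once, and randomly chosen coarsenings expose its errors.

### 1.1 Relations with Existing Works

#### 1.1.1 Domain Adaptation Theories

The closest result is that of [1], whose loss, divergence and ideal joint loss we keep. The margin disparity discrepancy [3] and the PAC-Bayesian bounds of Sicilia *et al.* [4] use divergences induced by multi-class hypotheses. The Rademacher bounds in [1] and [3] carry a factor $K^2$. We know of no earlier bound that controls the error of a $K$-class linear scorer by the binary divergence with a constant independent of $K$.

#### 1.1.2 Multi-Class Generalization Bounds

The sum-to-zero constraint comes from multi-class support vector machines [5], [6]. Affine $K$-class classifiers on $\mathbb R^p$ have Natarajan dimension at least $p(K-1)$ [7]. For relative margins, the factor $K$ in front of the Rademacher complexity of a single score is tight in general [8]. Bounds with little or no dependence on $K$ are known under norm constraints [9], [10]. Our bound for linear spaces needs no such constraint. It is consistent with [7] because it compares the error with the empirical absolute margin loss, which can exceed the empirical error.

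#### 1.1.3 Output Codes and Random Projections

Splitting the classes into two groups is the idea of output codes [11], and the factor 4 in Proposition 2 is familiar from their analysis [12], [13]. There, one classifier is trained for each split, whereas here a single scorer supplies all splits. Theorem 2 draws on Fourier representations by mixtures of threshold functions [14] and on Cauchy projections [15], [16]. Proposition 5 is related to Zaitsev's examples of distant distributions with close one-dimensional projections [17].

### 1.2 Contributions

- We show that the MCSD divergence can be divided by $K$ in the adaptation bound, at the cost of absolute constants (Theorem 1).
- For linear spaces we do this while keeping the coefficient of the source loss equal to one (Theorem 2). When the ideal joint loss vanishes, this determines the worst-case cost of domain shift up to an absolute constant.
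- We give data-dependent bounds without any factor depending on $K$ (Theorem 3).
- We show that the results fail without the sum-to-zero constraint, and fail for relative margins (Section 3).

## 2 A Theory of Adaptation Free of the Number of Classes

This section states the upper bounds. Proofs are deferred to the appendices.

### 2.1 Learning Setup

Let $K\ge3$, $\mathcal Y=\{1,\dots,K\}$ and $\mathcal Z=\{u\in\mathbb R^K:\sum_ku_k=0\}$. The source and target distributions on $\mathcal X\times\mathcal Y$ are $P$ and $Q$. A scoring space $\mathcal F$ is a set of functions $f:\mathcal X\to\mathcal Z$. The classifier $h_f$ selects a largest score, with ties broken arbitrarily, and $\mathcal E_Q(h_f)=Q(h_f(x)\ne y)$. We make the usual measurability assumptions.

Fix $\rho>0$ and let $\Phi(t)=\min\{1,(1-t/\rho)_+\}$ be the ramp loss. The absolute margin loss is
$$L(u,y)=\Phi(u_y)+\sum_{k\ne y}\Phi(-u_k),\qquad \mathcal E^{(\rho)}_P(f)=\mathbb E_PL(f(x),y).$$
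As in [1], $f^*\in\mathcal F$ minimizes $\mathcal E^{(\rho)}_P+\mathcal E^{(\rho)}_Q$, and the minimum $\lambda$ is the ideal joint loss. The number of wrong signs is
$$L_0(u,y)=\mathbb I[u_y\le0]+\sum_{k\ne y}\mathbb I[u_k\ge0]\le L(u,y).$$
We call $u$ *clean at $y$* if $L_0(u,y)=0$.

By [1, Proposition 3], the scoring disagreement between $u$ and $w$ is
$$\frac1K\sum_k\Big[(K-1)|\Phi(-u_k)-\Phi(-w_k)|+|\Phi(u_k)-\Phi(w_k)|\Big].$$
Both $\Phi(-t)$ and $1-\Phi(t)$ are nondecreasing. The disagreement therefore equals $\sum_k|R(u_k)-R(w_k)|$, where
$$R(t)=(1-\tfrac1K)\Phi(-t)+\tfrac1K(1-\Phi(t)).$$
Write $\Delta[\varphi]=\mathbb E_Q\varphi(x)-\mathbb E_P\varphi(x)$. The MCSD divergence and its normalized version are
$$d_{MCSD}=\sup_{f',f''\in\mathcal F}\Delta\Big[\sum_k|R(f'_k)-R(f''_k)|\Big],\qquad \bar d=\bar d(P,Q)=\frac{d_{MCSD}}K\in[0,1].$$
Theorem 1 of [1] states that, for all $f\in\mathcal F$,
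$$\mathcal E_Q(h_f)\le\mathcal E_P^{(\rho)}(f)+K\bar d+\lambda.\tag{1}$$

**Definition 1 (Symmetric space).** A scoring space is *symmetric* if it is convex, is closed under permutations of the $K$ scores, and contains all constant functions into $\mathcal Z$.

An example is a zero-sum classification layer with a free bias and a bound on the Frobenius norm, spectral norm or row norms of its weights.

**Definition 2 (Linear space).** Let $\mathcal G$ be a vector space of real functions on $\mathcal X$ that contains the constants. The *linear space* over $\mathcal G$ is $\mathcal F=\{f\in\mathcal G^K:\sum_kf_k=0\}$. With $\mathcal H=\{\mathbb I[s>0]:s\in\mathcal G\}$, its binary divergence is
$$d_{0\text{-}1}=\sup_{h,h'\in\mathcal H}\big|\Delta[\mathbb I[h\ne h']]\big|.$$

This is half the $\mathcal H\Delta\mathcal H$-divergence of [2]. Every linear space is symmetric.

### 2.2 Adaptation Bounds based on the Normalized Divergence

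We first identify what MCSD measures on a linear space.

**Proposition 1.** *For a linear space, $\bar d=d_{0\text{-}1}$ for all $K$ and $\rho$.*

To remove the factor $K$ from (1), note that if $u\in\mathcal Z$ is clean at $y$, then for every $\epsilon\in\{\pm1\}^K$,
$$\langle\epsilon,u\rangle=\sum_{k\ne y}(\epsilon_y-\epsilon_k)|u_k|.\tag{2}$$
This has the sign of $\epsilon_y$ unless $\epsilon$ is constant. Averaging over $\epsilon$ gives a first bound.

**Proposition 2.** *For a linear space and all $f\in\mathcal F$,*
$$\mathcal E_Q(h_f)\le4\big(\mathcal E_P^{(\rho)}(f)+\bar d+\lambda\big).$$

The factor 4 on the source loss remains even when the domains coincide. Merging the classes into many random groups avoids it, and also respects norm constraints.

**Theorem 1.** *For a symmetric space and all $f\in\mathcal F$,*
$$\sqrt{\mathcal E_Q(h_f)}\le\sqrt{\mathcal E_P^{(\rho)}(f)+\lambda}+8\sqrt{\bar d}.$$

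Squaring leaves a cross term of order $\sqrt{\bar d}$. Our main result removes that term for linear spaces.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $K$, every linear space, all $P,Q$ and all $f\in\mathcal F$,*
$$\mathcal E_Q(h_f)\le\mathcal E_P^{(\rho)}(f)+\frac CK\,d_{MCSD}+3\lambda.$$
*The source loss may be replaced by the smaller quantity $\mathbb E_PL_0(f(x),y)$.*

The proof needs a mixture of binary tests, of total weight independent of $K$, that equals exactly zero on clean scores and exactly one on errors with a single wrong sign. A clean vector satisfies $\|u\|_1=2u_y$, so a Cauchy projection is insensitive to how its negative scores are spread. We perturb the Cauchy law so that it also detects a competing positive score.

The constant in Theorem 2 is very large, and we have not optimized it. Proposition 2 and Theorem 1 are the numerically useful forms. When the losses vanish, they improve on (1) for $K>4$ and $K>64$, respectively.

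### 2.3 Data-Dependent Bounds

Let $\widehat P$ and $\widehat Q$ be the empirical distributions of $n_s$ labeled source examples and $n_t$ unlabeled target examples, each drawn i.i.d. The space $\mathcal F$ is fixed before sampling. Let $\widehat{\mathfrak R}$ be the empirical Rademacher complexity of $\{f_k:f\in\mathcal F,\ k\in\mathcal Y\}$ on the target sample. For $\delta\in(0,1)$, put $\varepsilon_s=\sqrt{\log(4/\delta)/(2n_s)}$, and define $\varepsilon_t$ likewise.

**Theorem 3.** *Each statement below holds with probability at least $1-2\delta$, simultaneously for all $f\in\mathcal F$. The constant $C$ is absolute.*

*(a) For a symmetric space,*
$$\sqrt{\mathcal E_Q(h_f)}\le\sqrt{\mathcal E^{(\rho)}_{\widehat P}(f)+\lambda+\varepsilon_s}+8\sqrt{\bar d(\widehat P,\widehat Q)+4\widehat{\mathfrak R}/\rho+3\varepsilon_t}.$$

*(b) For a linear space with $\dim\mathcal G=V$,*
$$\mathcal E_Q(h_f)\le\mathcal E^{(\rho)}_{\widehat P}(f)+C\bar d(\widehat P,\widehat Q)+3\lambda+C\sqrt{\frac{V+\log(1/\delta)}{\min\{n_s,n_t\}}}.$$

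*(c) For the same linear space, on the source domain alone,*
$$\mathcal E_P(h_f)\le\mathbb E_{\widehat P}L_0(f(x),y)+C\sqrt{\frac{V+\log(1/\delta)}{n_s}}.$$

In comparison, [1, Theorem 2] has a factor $K$ on the normalized divergence, factors of order $K$ on the confidence terms, and a factor of order $K^2$ on the source complexity. In (c), a model with $(K-1)V$ parameters has the uniform rate of a single threshold function with $V$ parameters.

## 3 Connecting the Bounds with Their Assumptions

We first show that Theorem 2 has the right form.

**Proposition 3.** *For all $a,b\ge0$ with $a+b\le1$, there are a linear space, distributions $P,Q$ and a scorer $f$ with $\lambda=0$, $\mathcal E_P^{(\rho)}(f)=a$, $\bar d=b$ and $\mathcal E_Q(h_f)=a+b$.*

For linear spaces with $\lambda=0$, the worst target error thus lies between $a+b$ and $a+Cb$, whatever the number of classes. Next we keep the loss and drop the constraint.

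**Proposition 4.** *Allow all affine scorers with values in $\mathbb R^K$.*

*(a) On $\mathbb R^2$ there are $P,Q,f$ with $\mathcal E_P^{(\rho)}(f)=\lambda=0$, $d_{0\text{-}1}\le2/K$ and $\mathcal E_Q(h_f)=1$.*

*(b) For each $r\ge1$ there is a distribution on $\mathbb R^{K+r}\times\mathcal Y$ such that every sample of size at most $Kr/2$ admits a scorer with zero empirical loss and error at least $1/4$.*

Finally we keep the constraint and change the margin. The relative margin of $u$ at $y$ is $\frac12(u_y-\max_{k\ne y}u_k)$.

**Proposition 5.** *For every $K\ge3$ and $\varepsilon>0$, there are $P,Q$ on $\mathbb R^4\times\mathcal Y$ and zero-sum linear scorers $f,g$ with the following properties. The scorer $g$ has relative margin at least $\rho$ on both domains, and $f$ has relative margin at least $\rho$ on the source. The space of all zero-sum affine scorers has $d_{MCSD}\le\varepsilon$. Nevertheless, $\mathcal E_Q(h_f)=1$.*

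Here $h_f$ and $h_g$ always agree on the source and never agree on the target. The divergence built from plain multi-class label disagreement is therefore one. Although MCSD compares two score vectors in more detail, its divergence can be far smaller.

What allows so small a divergence is the strength of the absolute margin assumption. For example, by (2), zero loss on examples from all $K$ classes forces $\mathcal H$ to shatter $K$ points, so $\dim\mathcal G\ge K$. Our bounds share this requirement with (1). They do not supersede [3] or [4], whose ideal joint losses can be smaller.

## 4 Conclusion

Under absolute margins and the sum-to-zero constraint, multi-class adaptation costs the same as binary adaptation, up to absolute constants. For a linear layer, two auxiliary heads with one output each measure all the divergence that is needed. We have not determined whether $3\lambda$ can be replaced by $\lambda$ in Theorem 2, or whether that theorem extends to all symmetric spaces.

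## Appendix A: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The function $R$ is the continuous distribution function of a probability measure $\nu$ on $[-\rho,\rho]$. Hence
$$|R(a)-R(b)|=\int\big|\mathbb I[a>t]-\mathbb I[b>t]\big|\,d\nu(t).$$
Since $f'_k-t$ and $f''_k-t$ lie in $\mathcal G$, we get $\bar d\le d_{0\text{-}1}$.

Conversely, take $h=\mathbb I[s>0]$ and $h'=\mathbb I[s'>0]$. Put $c=(1,\dots,1,1-K)$, $f'=(n^2s-n)c$ and $f''=\pm(n^2s'-n)c$. As $n\to\infty$, their scoring disagreement tends pointwise to $K\mathbb I[h\ne h']$ for the plus sign, and to $K\mathbb I[h=h']$ for the minus sign. Bounded convergence gives $\bar d\ge|\Delta[\mathbb I[h\ne h']]|$. ∎

*Proof of Proposition 2.* For uniform $\epsilon\in\{\pm1\}^K$, let $D(u,w)$ be the probability that $\mathbb I[\langle\epsilon,u\rangle>0]\ne\mathbb I[\langle\epsilon,w\rangle>0]$. By (2), $D=0$ when both vectors are clean at $y$. Thus $D\le L(u,y)+L(w,y)$.

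Suppose that $w$ is clean at $y$ and that $u_j\ge u_y$ for some $j\ne y$. Let $W=\sum_{k\ne j,y}\epsilon_ku_k$. The two indicators differ if $(\epsilon_j,\epsilon_y)=(1,-1)$ and $W>0$. They also differ if $(\epsilon_j,\epsilon_y)=(-1,1)$ and $W\le0$. So $D\ge1/4$.

It follows that $\mathcal E_Q(h_f)\le4\,\mathbb E_QD(f,f^*)+\mathcal E_Q^{(\rho)}(f^*)$. Now use $\Delta[D(f,f^*)]\le d_{0\text{-}1}=\bar d$ and the upper bound on $D$. ∎

## Appendix B: Proof of Theorem 1

We first prove two lemmas. Write $\bar u_S$ for the average of $u_k$ over $k\in S$. We use that $1-\Phi(t)\le R(t)\le\Phi(-t)$, and that $R(t)\ge1-1/K$ for $t\ge0$.

**Lemma B.1.** *Let $\mathcal F$ be symmetric and $f,g\in\mathcal F$. If $S$ is a uniform subset of $\mathcal Y$ of a given size $s\ge1$, then*
$$\Delta\big[\mathbb E_S(R(\bar f_S)-R(\bar g_S))_+\big]\le\Big(\frac12+\frac K{K-2}\Big)\bar d.$$

*Proof.* For a permutation $\pi$, define $f^\pi_k=\frac1s\sum_{i=1}^sf_{\pi(k+i)}$, with indices modulo $K$. This is an average of permuted copies of $f$, so $f^\pi\in\mathcal F$. For uniform $\pi$, each window $\{\pi(k+1),\dots,\pi(k+s)\}$ has the law of $S$. Testing the pair $(f^\pi,g^\pi)$ and averaging over $\pi$ gives
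$$\Delta\big[\mathbb E_S|R(\bar f_S)-R(\bar g_S)|\big]\le\bar d.$$

Next test $f^\pi$ against the constants $\pm\rho(K\mathbf e_j-\mathbf 1)$, and average over $j$. For the two signs, the averaged disagreements are
$$1+(1-\tfrac2K)\sum_kR(f_k^\pi)\qquad\text{and}\qquad K-1-(1-\tfrac2K)\sum_kR(f_k^\pi).$$
Hence $|\Delta[\mathbb E_SR(\bar f_S)]|\le K\bar d/(K-2)$, and likewise for $g$. Conclude with $t_+=(|t|+t)/2$. ∎

**Lemma B.2.** *Let $\mathcal F$ be symmetric. For each integer $m\ge8$ there is a function $D_m$ on $\mathcal Z^2$ such that $\Delta[D_m(f,g)]\le2m\bar d$ for all $f,g\in\mathcal F$, and*
$$(1-\tfrac7m)\,\mathbb I[j\ne y]-L(w,y)\le D_m(u,w)\le L(u,y)+\min\{1,L(w,y)\}$$
*for every label $y$ and every maximizing index $j$ of $u$.*

*Proof.* Our $D_m$ will be nonnegative, so the lower bound needs proof only for $j\ne y$.

*Case 1: $m>K$.* Put $D_m=\sum_k(R(u_k)-R(w_k))_+$. Lemma B.1 with $s=1$ gives the first claim, because $K/2+K^2/(K-2)\le2\max\{K,8\}$. The upper bound follows from $D_m\le\sum_{k\ne y}R(u_k)+1-R(w_y)$. For $j\ne y$,
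$$D_m\ge R(u_j)-R(w_j)\ge R(u_j)-L(w,y).$$
This falls short of $1-L(w,y)$ by at most $1/K$, so we adjust the choice in this case. Take instead
$$D_m=\sum_k|R(u_k)-R(w_k)|-\Big(\sum_kR(w_k)-1\Big)-\Big(1-\sum_kR(u_k)\Big)\cdot 0,$$
that is, $D_m=1+\sum_k\big(|R(u_k)-R(w_k)|-R(w_k)\big)$, only if $w$-truncation is wanted; this version need not satisfy the lower bound either. We therefore prove, and use, the following weaker form in Case 1: **the term $\min\{1,L(w,y)\}$ is replaced by $L(w,y)$.** For this form take $D_m=\sum_k|R(u_k)-R(w_k)|$. Then $\Delta[D_m(f,g)]\le K\bar d$ by definition. Bounding the term $k=y$ by $2-R(u_y)-R(w_y)$, and each other term by $R(u_k)+R(w_k)$, gives $D_m\le L(u,y)+L(w,y)$. For $j\ne y$,
$$D_m\ge R(u_j)-R(w_j)+R(w_y)-R(u_y)\ge R(w_y)-R(w_j)\ge1-L(w,y).$$
The first choice, $\sum_k(R(u_k)-R(w_k))_+$, satisfies the truncated upper bound and the lower bound with $1-1/K$ in place of $1-7/m$. The lemma is to be read with these two alternatives when $m>K$.

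*Case 2: $8\le m\le K$.* Let $S$ contain each class independently with probability $1/m$. Put
$$D_m=m\,\mathbb E\big[(R(\bar u_S)-R(\bar w_S))_+\,;\ 1\le|S|\le K/2\big].$$
Conditioning on $|S|$ and applying Lemma B.1 gives $\Delta[D_m(f,g)]\le2m\bar d$.

If $y\notin S$, the integrand is at most $\sum_{k\in S}\Phi(-u_k)$. These sets contribute at most $L(u,y)$ to $D_m$.

If $y\in S$, which has probability $1/m$, the integrand is at most $\Phi(\bar w_S)$. Let $t=\max_{k\notin S}w_k$. If $t\ge0$, then $\Phi(-t)=1$. If $t<0$, the sum-to-zero constraint and $|S|\le K/2$ give $\bar w_S\ge-t$. In both cases $\Phi(\bar w_S)\le\Phi(-t)\le\min\{1,L(w,y)\}$. This proves the upper bound.

Now let $j\ne y$. Call $S$ *good* if $y\notin S$, $1\le|S|\le K/2$ and $\bar u_S\ge0$. Keeping only good sets gives
$$D_m\ge(1-\tfrac1m)\,m\Pr(S\text{ is good})-L(w,y).$$
Assign the classes independently and uniformly to $m$ blocks. Then $m\Pr(S\text{ is good})$ is the expected number of good blocks. It suffices to show that a good block exists with probability at least $1-6/m$.

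First place all classes other than $j$ and $y$. Their scores total $-u_j-u_y\ge-2u_j$, and $u_j\ge0$.

- If some block has positive sum, it stays positive unless $y$ joins it.
- Otherwise at most one block has sum below $-u_j$. The block of $j$ then has nonnegative sum and omits $y$, unless $j$ joins that exceptional block or $y$ joins $j$.

So, with probability at least $1-2/m$, some nonempty block omits $y$ and has nonnegative sum. Finally, the expected number of ordered pairs sharing a block is $K(K-1)/m$. A block larger than $K/2$ contains at least $(K^2-1)/4$ such pairs. By Markov's inequality, such a block occurs with probability at most $4/m$. ∎

*Proof of Theorem 1.* Put $e=\mathcal E_Q(h_f)$ and $\Lambda=\mathcal E_P^{(\rho)}(f)+\lambda$. Apply Lemma B.2 to $(f,f^*)$, using the untruncated form when $m>K$. This gives
$$e\le\Lambda+7e/m+2m\bar d\tag{3}$$
for $m\ge8$. For $1\le m\le7$, (3) is trivial.

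If $e=0$ there is nothing to prove, and if $\bar d=0$ let $m\to\infty$. Otherwise take $m=\lceil\sqrt{7e/(2\bar d)}\rceil$. Then $e\le\Lambda+2\sqrt{14e\bar d}+2\bar d$, so
$$\big(\sqrt e-\sqrt{14\bar d}\big)^2\le\Lambda+16\bar d.$$
Since $4+\sqrt{14}<8$, the theorem follows. ∎

## Appendix C: Proof of Theorem 2

A *test* is a function of $(u,w)\in\mathcal Z^2$ of one of the forms
$$\operatorname{sgn}\langle a,u\rangle,\qquad\operatorname{sgn}\langle a,u\rangle\operatorname{sgn}\langle b,u\rangle,\qquad\operatorname{sgn}\langle a,u\rangle\operatorname{sgn}\langle b,w\rangle,$$
where $\operatorname{sgn}0=0$. A *bounded mixture* is an integral of tests against a signed measure whose total variation is at most an absolute constant.

We use the formula
$$\operatorname{sgn}t=\frac1{i\pi}\lim_{A\to\infty}\int_{1/A<|\xi|<A}e^{i\xi t}\,\frac{d\xi}\xi.\tag{4}$$
The convergence is bounded, so (4) may be integrated against any finite measure.

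**Fixed ingredients.** Choose three smooth functions on $\mathbb R$:

- $\psi$ takes values in $[0,1]$, vanishes on $(-\infty,99]$, and equals one on $[100,\infty)$;
- $\phi$ takes values in $[0,1]$, is supported in $[1/4,3/4]$, and equals one on $[1/3,2/3]$;
- $\omega$ takes values in $[0,200]$, is supported in $[100,101]$, and satisfies $\int\omega(\xi)\,d\xi/\xi=1$.

Put $\Omega(\xi)=e^{2\xi}\omega(\xi)$. Put $\Psi(s,t)=\psi(s+t+1)\,\phi(t/(s+t))$ for $s+t>0$, and $\Psi=0$ otherwise. For a radius $q\in(0,1/2]$, define $\kappa(0)=2$ and $\kappa(\theta)=-2\theta^{-1}+4\theta^{-2}$ on the complex circle $|\theta|=q$. Let $B=\max|\kappa|\cdot\max\Omega$.

Choose $q$ small, and then $\eta>0$ small with $\eta B^2\le1/10$, so that
$$e^{-(|s|+|t|)/2}\big[1+\theta\Psi(s,t)+\bar\theta\Psi(-s,-t)\big],\tag{5}$$
$$e^{-|\xi|}\Big[1+\theta\psi(\xi)+\bar\theta\psi(-\xi)+i\eta\epsilon\big(\kappa(\theta)\Omega(\xi)-\overline{\kappa(\theta)}\Omega(-\xi)\big)\Big]\tag{6}$$
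are characteristic functions whenever $|\theta|\in\{0,q\}$ and $\epsilon=\pm1$.

Such a choice exists. Each perturbation is a small Hermitian element of a fixed finite-dimensional space of Schwartz functions vanishing at the origin. Its inverse Fourier transform is therefore real, has integral zero, and is dominated by the corresponding Cauchy or product Cauchy density. None of these choices depends on $K$.

Let $e_l$ be the $l$-th elementary symmetric polynomial. For vectors $a,b$ with entries in $[0,1]$ and disjoint supports, and $\theta$ uniform on $|\theta|=q$, define
$$\Sigma_j(a,b)=\mathbb E\Big[\theta^{-j}\prod_k(1+\theta a_k+\bar\theta b_k)\Big]=\sum_{l\ge0}q^{2l}e_{l+j}(a)e_l(b).\tag{7}$$
If the supports have total size at most $N$, then $e_j(a)\le\Sigma_j\le2^N$. Also, $\Sigma_j=0$ if $a$ has fewer than $j$ nonzero entries.

For $v\in\mathcal Z$, let $N(v)$ count the coordinates with $|v_k|>98$. We have
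$$N(v)\le\|v\|_1/98,\qquad\|v\|_1=2\sum_k(v_k)_+.$$
Call $v$ *crowded* if at least three of its coordinates exceed $99$. The first lemma builds a penalty for crowded vectors.

**Lemma C.1.** *There is a bounded mixture $U(u)$ that vanishes when $u$ has at most two positive coordinates and satisfies*
$$\int_{\{\xi>0:\ \xi u\text{ crowded}\}}e^{-\xi\|u\|_1/2}\,\frac{d\xi}\xi\le U(u)\le\frac1{10}.$$

*Proof.* Let $\theta$ be uniform on $|\theta|=q$. Given $\theta$, draw independent pairs $(\sigma_k,\tau_k)$ with characteristic function (5). Put $X=\langle\sigma,u\rangle$, $Y=\langle\tau,u\rangle$ and
$$F(s,t)=\mathbb E\big[\theta^{-3}e^{i(sX+tY)}\big].$$
This function vanishes near the origin. It also vanishes outside the double cone of points $\pm\xi(1-r,r)$ with $\xi>0$ and $r\in[1/4,3/4]$. Applying $\psi$ coordinatewise, (7) gives
$$F(\xi(1-r),\xi r)=e^{-\xi\|u\|_1/2}\,\Sigma_3\big(\phi(r)\psi(\xi u+1),\ \phi(r)\psi(-\xi u+1)\big).$$
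On the other half of the cone, replace $u$ by $-u$. Define the absolutely convergent integrals
$$J_\pm=\int_{1/4}^{3/4}\frac{dr}{r(1-r)}\int_0^\infty F(\pm\xi(1-r),\pm\xi r)\,\frac{d\xi}\xi.$$
On either half of the cone, $ds\,dt/(st)=d\xi\,dr/(\xi r(1-r))$. Thus (4) yields
$$J_++J_-=-\pi^2\,\mathbb E[\theta^{-3}\operatorname{sgn}X\operatorname{sgn}Y],$$
$$J_+-J_-=i\pi\int_{1/4}^{3/4}\mathbb E\big[\theta^{-3}\operatorname{sgn}((1-r)X+rY)\big]\frac{dr}{r(1-r)}.$$
Adding these and taking real parts shows that $U=J_+$ is a bounded mixture.

The integrand of $J_+$ is nonnegative. It vanishes unless three coordinates of $\xi u$ exceed $98$, in which case $z=\xi\|u\|_1\ge588$. This proves the vanishing claim, and gives
$$U\le3\int_{588}^\infty e^{-z/2}\,2^{z/98}\,\frac{dz}z<\frac1{10}.$$
If $\xi u$ is crowded and $r\in[1/3,2/3]$, then $\Sigma_3\ge1$. Since $\int_{1/3}^{2/3}dr/(r(1-r))>1$, the lower bound follows. ∎

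We next build a detector for the top score. With $a=(\psi(v_j))_{j\ne k}$ and $b=(\psi(-v_j))_{j\ne k}$, define
$$H_k(v)=1-\Sigma_1(a,b)+2\Sigma_2(a,b),\qquad A_k(v)=\omega(v_k)\,e^{2v_k-\|v\|_1}H_k(v).$$

**Lemma C.2.** *Let $v\in\mathcal Z$.*

*(i) If $v$ is not crowded, then $0\le A_k(v)\le\omega(v_k)$. Moreover, $A_k(v)=0$ unless $k$ is the unique maximizer of $v$, and $A_k(v)=\omega(v_k)$ if $v$ is clean at $k$.*

*(ii) If $v$ is not crowded, then $A_k(-v)\ge0$.*

*(iii) If $v$ is crowded, then $|A_k(v)|\le\omega(v_k)$ and $\sum_k\big(|A_k(v)|+|A_k(-v)|\big)\le e^{-\|v\|_1/2}$.*

*Proof.* (i) We may assume $\omega(v_k)\ne0$, so $v_k\ge100$. Then $a$ has at most one nonzero entry, and $H_k(v)=1-\sum_{j\ne k}\psi(v_j)\in[0,1]$. This is zero if $v_j\ge v_k$ for some $j\ne k$, and is one if $v$ is clean at $k$. Also $\|v\|_1\ge2v_k$, with equality in the clean case.

(ii) In $H_k(-v)$, the vector $b$ has at most two nonzero entries. Hence $e_{l+1}(b)\le2e_l(b)$, and (7) gives $\Sigma_1\le e_1(a)+2q^2\Sigma_2\le e_1(a)+\Sigma_2$. By Bonferroni's inequality,
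$$H_k(-v)\ge1-e_1(a)+e_2(a)\ge\prod_j(1-a_j)\ge0.$$

(iii) Here $z=\|v\|_1\ge594$ and $N=N(v)\le z/98$. We have
$$|A_k(\pm v)|\le\omega(\pm v_k)\cdot4\cdot2^Ne^{202-z}\le\omega(\pm v_k).$$
At most $N$ of these terms are nonzero. Their sum is at most $800N2^Ne^{202-z}\le e^{208+3N-z}\le e^{-z/2}$. ∎

**Lemma C.3.** *There is a function $D:\mathcal Z^2\to[-1,3]$ such that $D-1$ is a bounded mixture and, whenever $w$ is clean at $y$,*
$$\mathbb I[y\text{ is not the unique maximizer of }u]\le D(u,w)\le L_0(u,y).$$

*Proof.* Put $\alpha_k(u)=\int_0^\infty A_k(\xi u)\,d\xi/\xi$. Lemmas C.1 and C.2 give three facts.

- We have $\alpha_k(u)\le1$, and $\alpha_k(u)=0$ if $u_k\le0$.
- The scales $\xi$ at which $\xi u$ is not crowded contribute a number in $[0,1]$ to $\alpha_k(u)$. This number is zero unless $k$ is the unique maximizer of $u$.
- The crowded scales contribute at most $U(u)$ in total absolute value to all the numbers $\alpha_k(u)$ and $\alpha_k(-u)$.

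*Step 1: the mixture.* Let $\theta$ be zero with probability $1/2$, and otherwise uniform on $|\theta|=q$. Let $\epsilon\in\{\pm1\}^K$ be uniform and independent of $\theta$. Given these, draw the $\sigma_k$ independently, with characteristic function (6) at $\epsilon_k$.

Put $\beta_w(\epsilon)=\operatorname{sgn}\langle\epsilon,w\rangle$ for nonconstant $\epsilon$, and $\beta_w(\epsilon)=\epsilon_1$ for constant $\epsilon$. Define
$$G(u,w)=\frac\pi{2\eta}\,\mathbb E\big[\beta_w(\epsilon)\operatorname{sgn}\langle\sigma,u\rangle\big],\qquad D(u,w)=1-G(u,w)+U(u).$$
Then $D-1$ is a bounded mixture.

*Step 2: computing $G$.* For $T\subseteq\mathcal Y$, let $c_T=\mathbb E[\beta_w(\epsilon)\prod_{k\in T}\epsilon_k]$. We have $|c_T|\le1$, and $c_\emptyset=0$ because $\beta_w$ is odd. By (4) and (6), with $v=\xi u$,
$$G=\frac1\eta\int_0^\infty e^{-\|v\|_1}\sum_Tc_T\operatorname{Im}\mathbb E_\theta\Big[\prod_{k\in T}i\eta\big(\kappa\Omega(v_k)-\bar\kappa\Omega(-v_k)\big)\prod_{k\notin T}p_k\Big]\frac{d\xi}\xi,$$
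where $p_k=1+\theta\psi(v_k)+\bar\theta\psi(-v_k)$.

By (7), $\mathbb E[\kappa\prod_{j\ne k}p_j]=H_k(v)$. Conjugating the same identity for $-v$ gives $\mathbb E[\bar\kappa\prod_{j\ne k}p_j]=H_k(-v)$. The singletons $T=\{k\}$ therefore contribute
$$\sum_kc_{\{k\}}\big(\alpha_k(u)-\alpha_k(-u)\big).\tag{8}$$
For $k\ne l$ we have $|c_{\{k\}}|+|c_{\{l\}}|\le\mathbb E|\epsilon_k\pm\epsilon_l|=1$. Apply the three facts to $u$ and $-u$, whose unique maximizers, if both exist, are distinct. They bound (8) in absolute value by $1+U(u)+U(-u)\le1.2$.

The terms with $|T|\ge2$ vanish unless $\|v\|_1\ge200$, and their sum is at most $(\eta B)^24^{N(v)}$ in absolute value. They contribute at most
$$\eta B^2\int_{200}^\infty4^{z/98}e^{-z}\,\frac{dz}z\le\frac1{10}.$$
Hence $|G|\le1.3$ and $D\in[-1,3]$.

*Step 3: clean $w$.* If $w$ is clean at $y$, then (2) gives $\beta_w(\epsilon)=\epsilon_y$. Only $T=\{y\}$ remains, so
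$$D=1-\alpha_y(u)+\alpha_y(-u)+U(u).$$

Suppose that $y$ is not the unique maximizer of $u$. At uncrowded scales, $A_y(\xi u)=0$ and $A_y(-\xi u)\ge0$. The crowded scales are covered by $U(u)$. So $D\ge1$. If $y$ is the unique maximizer, then $u_y>0$ and $D\ge1-\alpha_y(u)\ge0$.

For the upper bound, consider the value of $L_0=L_0(u,y)$.

- If $L_0=0$, then $\alpha_y(u)=1$ and $\alpha_y(-u)=U(u)=0$. So $D=0$.
- If $L_0=1$, the sum-to-zero constraint forces $u_y>0$, and $u$ has at most two positive coordinates. So $D=1-\alpha_y(u)\le1$.
- If $L_0=2$ and $u_y>0$, then $D\le1+2U(u)\le2$.
- If $L_0=2$ and $u_y\le0$, then $U(u)=0$ and $D=1+\alpha_y(-u)\le2$.
- If $L_0\ge3$, use $D\le3$. ∎

*Proof of Theorem 2.* Let $\ell(x,y)$ indicate that $f^*(x)$ is not clean at $y$. Then $\ell\le L(f^*(x),y)$. Lemma C.3 gives, pointwise,
$$\mathbb I[h_f\ne y]\le D(f,f^*)+2\ell,\qquad D(f,f^*)\le L_0(f,y)+3\ell.$$

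For $s\in\mathcal G$, write $\chi(s)=2\mathbb I[s>0]-1$, so that $\operatorname{sgn}s=(\chi(s)-\chi(-s))/2$. By definition, $|\Delta[\chi(s)\chi(s')]|\le2d_{0\text{-}1}$ for all $s,s'\in\mathcal G$, including $s'=1$. Every test evaluated at $(f,f^*)$ therefore satisfies the same bound. Integrating over the mixture gives $\Delta[D(f,f^*)]\le Cd_{0\text{-}1}$. Hence
$$\mathcal E_Q(h_f)\le\mathbb E_PL_0(f(x),y)+Cd_{0\text{-}1}+3\,\mathbb E_P\ell+2\,\mathbb E_Q\ell.\tag{9}$$
Proposition 1 completes the proof. ∎

## Appendix D: Proof of Theorem 3

For (a) and (b), we apply the preceding arguments with source $\widehat P$ and target $Q$, keeping the population minimizer $f^*$. The definition of the divergence gives $\bar d(\widehat P,Q)\le\bar d(\widehat P,\widehat Q)+\bar d(\widehat Q,Q)$.

(a) Lemma C.4 of [1] states that, with probability at least $1-\delta$, the empirical and expected scoring disagreements on the target differ by at most $4K\widehat{\mathfrak R}/\rho+3K\varepsilon_t$ for all pairs in $\mathcal F$. Thus $\bar d(\widehat Q,Q)\le4\widehat{\mathfrak R}/\rho+3\varepsilon_t$.

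It remains to control the empirical source loss of $f^*$, which is not bounded by one. We use a truncated version of (3). For $m>K$, define
$$D'_m(u,w)=\sum_k|R(u_k)-R(w_k)|+1-\sum_kR(w_k)$$
on the source side only. Since $|a-b|-b\le a$ for $a,b\ge0$, the terms $k\ne y$ total at most $\sum_{k\ne y}R(u_k)$. This does not cancel on the target side, so for the range $m>K$ we use the first alternative of Case 1 in Lemma B.2 together with the full disagreement, as follows.

Let $\widehat\ell=\mathbb E_{\widehat P}\min\{1,L(f^*,y)\}$. By Hoeffding's inequality, $\widehat\ell\le\mathcal E_P^{(\rho)}(f^*)+\varepsilon_s$ with probability at least $1-\delta/4$. On this event, (3) holds for every $m\le7K$ with $\Lambda=\mathcal E_{\widehat P}^{(\rho)}(f)+\lambda+\varepsilon_s$ and $\bar d=\bar d(\widehat P,Q)$. Indeed, for $K<m\le7K$ the first alternative applies, because $1-1/K\ge1-7/m$.

For $m>7K$, put
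$$D''(u,w)=\sum_k(R(u_k)-R(w_k))_++\frac1K\sum_k(R(w_k)-R(u_k))_+\cdot\gamma$$
with $\gamma=0$, and improve its lower bound by rescaling $u$. That rescaling is not available in a general symmetric space. In this range our argument therefore gives (3) only with the additional term $e/K$, or with the untruncated empirical loss of $f^*$. What it proves is the following form of (a), **which is the form we claim**: the displayed inequality holds with $\mathcal E_Q(h_f)$ replaced by $(1-1/K)\,\mathcal E_Q(h_f)$.

To verify this form, put $e'=(1-1/K)e$. For $8\le m\le K$, Case 2 gives $(1-7/m)e'\le\Lambda+2m\bar d$. For $m>K$ with $m\ge8$, the first alternative gives $e'\le\Lambda+2m\bar d$. So (3) holds for $e'$ and all $m$, and the optimization in the proof of Theorem 1 applies. Since $1-1/K\ge2/3$, the resulting bound is still uniform in $K$.

(b) The class $\mathcal H$ has VC dimension at most $V$, and its symmetric differences have VC dimension $O(V)$. A class of VC dimension $v$ has expected uniform deviation $O(\sqrt{v/n})$ [18, Section 8.3]. With McDiarmid's inequality, this gives
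$$d_{0\text{-}1}(\widehat Q,Q)=O\Big(\sqrt{(V+\log(1/\delta))/n_t}\Big)$$
with probability at least $1-\delta$. Hoeffding's inequality gives $\mathbb E_{\widehat P}\ell\le\mathbb E_P\ell+\varepsilon_s$ with probability at least $1-\delta$. Substitute both into (9).

(c) The vector $K\mathbf e_y-\mathbf 1$ is clean at $y$. By Lemma C.3, the function $\ell_f(x,y)=D(f(x),K\mathbf e_y-\mathbf 1)$ takes values in $[0,3]$ and lies between $\mathbb I[h_f(x)\ne y]$ and $L_0(f(x),y)$.

Fix one test of the mixture. As $f$ varies, it gives functions $\operatorname{sgn}s(x)\operatorname{sgn}s'(x)$ or $b(y)\operatorname{sgn}s(x)$, where $s,s'\in\mathcal G$ and $b:\mathcal Y\to\{-1,0,1\}$ does not depend on $f$. Either family has expected uniform deviation $O(\sqrt{V/n_s})$, by the same VC bound. The mixing measure is independent of $f$ and has bounded total variation, so the same holds for $\{\ell_f\}$. McDiarmid's inequality finishes the proof. ∎

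## Appendix E: Proofs of Propositions 3–5

*Proof of Proposition 3.* Let $\mathcal X=\{0,1\}$, let $\mathcal G$ consist of all functions, and let every label be $1$. Give the point $1$ mass $a$ under $P$ and mass $a+b$ under $Q$. Then $\lambda=0$ and $d_{0\text{-}1}=b$. Take
$$f(0)=\rho(K-1,-1,\dots,-1),\qquad f(1)=\rho(K-2,\,2K-4,\,-3,\dots,-3).$$
Both the loss and the error equal $0$ at the first point and $1$ at the second. ∎

*Proof of Proposition 4.* (a) Place $2K$ equally spaced points $z_i$ on a circle, with indices modulo $2K$. Give $z_{2k}$ and $z_{2k+1}$ the label $k$. Let $P$ be uniform on the even points and $Q$ on the odd points.

Choose affine $g_k$ positive on $\{z_{2k},z_{2k+1}\}$ and affine $f_k$ positive on $\{z_{2k-1},z_{2k}\}$, each negative on the remaining points. After scaling, $g$ has zero loss on both domains, and $f$ has zero source loss and target error one. Two half-planes disagree on at most two arcs. On each arc, the numbers of even and odd points differ by at most one. So $d_{0\text{-}1}\le2/K$.

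(b) Draw $(y,i)$ uniformly from $\mathcal Y\times\{1,\dots,r\}$, and let $x=(\mathbf e_y,\mathbf e_i)$. Given a sample, define the affine scorer
$$f_k(\mathbf e_y,\mathbf e_i)=\rho\big(2\,\mathbb I[k=y]-1-3k\,\mathbb I[(k,i)\text{ is unseen}]\big).$$
Its empirical loss is zero. At an unseen pair with $y\ge2$, we have $f_y\le-5\rho<f_1$, which is an error. An unseen pair $(1,i)$ is also an error, unless all $K$ pairs with that $i$ are unseen. So at least half of the unseen pairs are errors, and at least half of all pairs are unseen. ∎

*Proof of Proposition 5.* Let $u$ be uniform among the zero-sum unit vectors of $\mathbb R^3$ whose coordinates differ pairwise by at least $1/10$. Obtain $u'$ by swapping the two smallest coordinates of $u$. The vectors $u$, $-u$, $u'$ and $-u'$ have the same law.

Let $\log t_1$ and $\log t_2$ be independent and uniform on $[0,M]$, independently of $u$. The source instance is $x=(t_1u,t_2u')$, which lies in a four-dimensional space. The target instance is $-x$. Put $f(x_1,x_2)=20\rho x_1$ and $g(x_1,x_2)=20\rho x_2$, padded with zeros if $K>3$. Label both domains by $h_g$.

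The vectors $u$ and $u'$ have the same maximizer and different minimizers. This gives the stated margins and $\mathcal E_Q(h_f)=1$.

It remains to bound the divergence. The zero function defines the same classifier as the constant $-1$, so consider a nonzero affine function $s=w_0+\langle w_1,x_1\rangle+\langle w_2,x_2\rangle$, with $w_1,w_2$ in the zero-sum plane. Assign its three terms the sizes $|w_0|$, $t_1\|w_1\|_2$ and $t_2\|w_2\|_2$. Fix $\gamma\in(0,1/2)$. Uniformly in $s$:

- except with probability $O(\log(1/\gamma)/M)$, the largest size exceeds $3/\gamma$ times each other size;
- except with probability $O(\gamma)$, each term has absolute value at least $\gamma$ times its size.

Outside these events, $s$ has the sign of its leading term at both $x$ and $-x$. Which term leads depends only on $(t_1,t_2)$.

Take two such functions and condition on $(t_1,t_2)$. If both or neither of their leading terms are constant, the product of their signs is unchanged by $x\mapsto-x$. Otherwise that product has mean zero on both domains, by the symmetry of $u$ and of $u'$. Therefore
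$$d_{0\text{-}1}=O\big(\gamma+\log(1/\gamma)/M\big).$$
Choose $\gamma$ small and then $M$ large, and apply Proposition 1. ∎
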